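# Progression for Unreliable Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** White's logic of unreliable actions is fibred over a partial cartesian category with comma objects. It postulates a progression operator, left adjoint to regression and satisfying Beck–Chevalley for comma squares. We ask when the domains of White's syntactic base categories already carry such an operator. For a Horn theory without constants, this happens exactly when the theory has a classical model completion. The same condition is necessary and sufficient for Pitts' uniform interpolation theorem to extend to the individual variables of the theory. For the empty theory, we deduce that the total maps form a regular category. For theories with one type and no actions, whose axioms may nest implications arbitrarily, we give a complete classification: apart from the trivial theory, there are exactly seven infinite series.

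## 1 Introduction

### 1.1 Background

White (2012) represents an action which may fail by a partial map. These maps form a partial cartesian category with weak comma objects, and propositions are fibred over it. Pullback $f^*$ along an action is *regression* in the sense of Reiter (2001). It is required to have a left adjoint $\coprod_f$, called *progression*. White's sequent calculus builds in the condition

$$f^*\textstyle\coprod_g\varphi\;=\;\coprod_{\hat g}\hat f^{\,*}\varphi \tag{BC}$$

for every comma square $f\hat g\sqsubseteq g\hat f$.

The base category also has a fibration of its own, whose propositions are the domains, or success conditions, of actions. White presents base categories by theories in a quantifier-free logic, the Heyting–Palmgren–Vickers logic (HPV). Its formulae are built from partial equations by conjunction and intuitionistic implication, and it is implication which supplies the comma objects.

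Nothing in this construction mentions images or quantifiers. We ask whether it produces them nevertheless. Say that a theory has *exact progression* if, in its domain fibration, every regression has a left adjoint and (BC) holds. Which theories have exact progression?

### 1.2 Progression and Interpolation

We answer the question for two families of theories, always in signatures without constants.

A Horn theory has exact progression if and only if it has a model completion (Theorem 1). For the empty theory, the category of total maps is moreover regular (Theorem 2).

For one type and no actions, we allow arbitrary HPV axioms and list all the theories with exact progression (Theorem 3). They are also precisely the theories of this kind with Craig interpolation for individual variables.

In both families, Beck–Chevalley for pullbacks turns out to imply (BC) for all comma squares.

The closest earlier results concern either classical logic or propositional variables. In classical logic, quantifier-free uniform interpolants are called covers. They exist for uninterpreted functions (Gulwani and Musuvathi, 2008), and their existence is equivalent to that of a model completion (Calvanese et al., 2019; compare Wheeler, 1976, and Metcalfe and Reggio, 2023). Pitts (1992) proved uniform interpolation for intuitionistic propositional variables, and Ghilardi and Zawadowski (2002) relate it to model completions of Heyting algebras. Theorem 1 uses the propositional results to extend the classical criterion to intuitionistic logic.

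Ellison et al. (2008) construct intuitionistic theories with quantifier elimination from homogeneous relational structures. Our quantifiers, by contrast, are defined inside the given quantifier-free logic, with no new axioms.

Theorem 3 is modelled on Maksimova's (1977) classification of the intermediate propositional logics with interpolation. Amalgamation for equality with values in a fixed finite distributive lattice appears in Braunfeld (2016); here the values vary with the individuals. We know of no earlier classification of this kind for equality.

## 2 The Domain Fibration of a Theory

### 2.1 Formulae and Kripke Models

A signature consists of types and action symbols. White's actions are unary; we allow any finite positive arity. Contexts $X,Y,Z$ are finite sets of typed variables, and $XY$ denotes a disjoint union.

An *atom* is a partial equation $t\bumpeq u$, which says that both terms are defined and equal. We write $t{\downarrow}$ for $t\bumpeq t$, and use the same notation for tuples. There are no atoms over the empty context. *Formulae* are built from atoms by $\top,\wedge,\to$. A *clause* is a formula $a_1\wedge\dots\wedge a_n\to a$ with $n\ge0$ and all components atomic.

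A theory $\mathbb T$ is a set of formulae in context. We write $\varphi\vdash_X\psi$ for derivability from $\mathbb T$ in HPV. Its rules are those of intuitionistic logic for $\top,\wedge,\to$, together with reflexivity for variables, strictness, replacement of equals, and substitution: from $\varphi\vdash_Y\psi$ infer $t{\downarrow}\wedge\varphi[t]\vdash_X\psi[t]$. Theories with the same consequences are identified. We write $\vdash_0$ for intuitionistic propositional derivability, with atoms treated as letters.

Substitutions can be pushed to the leaves of a derivation, and replacement is needed only for atoms. So $\varphi\vdash_X\psi$ holds just when $\psi$ follows propositionally from $\varphi$ together with

- the clauses over $X$ provable without axioms, and
- the instances $t{\downarrow}\to\tau[t]$ over $X$ of the axioms $\tau$.

A *model of $\mathbb T$ over $X$* is a propositional Kripke model in which these formulae hold everywhere. This semantics is sound and complete.

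We use three propositional theorems.

1. On finitely many letters there are finitely many $(\top,\wedge,\to)$-formulae up to equivalence (Diego, 1966; McKay, 1968).
2. This fragment has Craig interpolation (Renardel de Lavalette, 1989). Hence a formula $\varphi$ has a *post-interpolant* for any finite set $B$ of letters, namely the conjunction $\chi$ of its consequences in $B$. If $\psi$ shares with $\varphi$ only letters from $B$, then $\varphi\vdash_0\psi$ iff $\chi\vdash_0\psi$.
3. With $\vee$ and $\bot$ added, post-interpolants still exist, and so do their duals, the pre-interpolants (Pitts, 1992).

The following lemma is also standard. It depends on the absence of $\vee$ and $\bot$.

**Lemma 1.** *Let $U$ be a subset of a Kripke model. Suppose that an atom holds at a point $w$ whenever it holds at all $v\geq w$ in $U$. Then a formula holds at $w$ iff it holds, in the submodel $U$, at all $v\ge w$ in $U$.*

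*Proof.* The map $S\mapsto\{w:{\uparrow}w\cap U\subseteq S\}$, from upsets of $U$ to upsets of the whole model, preserves $\top,\wedge,\to$. It also matches the interpretations of the atoms. ∎

### 2.2 Progression

White's category $\mathfrak C_{\mathbb T}$ has objects $\{X\mid\theta\}$, with $\theta$ a formula over $X$. A 1-cell $f:\{X\mid\theta\}\to\{Z\mid\kappa\}$ consists of a tuple of terms $t$ and a success condition $\delta_f$. The condition includes $t{\downarrow}$ as a conjunct, and $\theta\wedge\delta_f\vdash_X\kappa[t]$. We put $f\sqsubseteq f'$ when $\theta\wedge\delta_f\vdash_X\delta_{f'}\wedge t\bumpeq t'$, and identify 1-cells which lie below each other. The 1-cell $f$ is *total* if $\theta\vdash_X\delta_f$.

The domains of $\{X\mid\theta\}$ are the formulae over $X$, ordered by entailment under $\theta$. Regression, in White's 2-contravariant domain fibration, is

$$f^*\psi=(\delta_f\to\psi[t]).$$

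If $g:\{Y\mid\eta\}\to\{Z\mid\kappa\}$ has terms $u$, the comma object of $f$ and $g$ is

$$\{XY\mid\theta\wedge\eta\wedge(\delta_f\to\delta_g\wedge t\bumpeq u)\}.$$

Its projections are $\hat g$, to $\{X\mid\theta\}$, and $\hat f$, to $\{Y\mid\eta\}$. When $f$ and $g$ are total, it is their pullback among total maps.

**Definition 1.** $\mathbb T$ has *uniform interpolation* if for each $\varphi$ over $XY$ there is a formula $\exists_Y\varphi$ over $X$ such that, for all $Z$ and all $\psi$ over $XZ$,

$$\varphi\vdash_{XYZ}\psi\quad\text{iff}\quad\exists_Y\varphi\vdash_{XZ}\psi .$$

**Proposition 1.** *Progression exists and satisfies (BC) for total $f,g$ iff $\mathbb T$ has uniform interpolation. It is then exact provided that*

$$\alpha\to\exists_Y(\eta\wedge\varphi)\;\vdash_X\;\exists_Y\big(\eta\wedge(\alpha\to\varphi)\big) \tag{IP}$$

*for all $\alpha$ over $X$, $\eta$ over $Y$ and $\varphi$ over $XY$.*

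*Proof.* Given progression, let $\exists_Y$ be progression along $\{XY\mid\top\}\to\{X\mid\top\}$. Definition 1 is then (BC) for the pullback along $\{XZ\mid\top\}\to\{X\mid\top\}$.

Conversely, assume uniform interpolation, and let $z$ list the variables of $Z$. Substitution and replacement give

$$\xi\wedge z\bumpeq t\vdash_{XZ}\psi\quad\text{iff}\quad\xi[t]\wedge t{\downarrow}\vdash_X\psi[t].$$

It follows that $\coprod_g\varphi=\exists_Y(\eta\wedge\varphi\wedge\delta_g\wedge z\bumpeq u)$ defines a left adjoint to $g^*$. It also follows that $(\exists_Y\xi)[t]$ and $\exists_Y(\xi[t])$ are equivalent under $t{\downarrow}$. Indeed, under $t{\downarrow}$, each entails a formula $\psi$ over $X$ just when $\xi\vdash_{XYZ}z\bumpeq t\to\psi$.

The two sides of (BC) are therefore

$$\delta_f\to\exists_Y(\eta\wedge\varphi\wedge\delta_g\wedge t\bumpeq u)\qquad\text{and}\qquad\exists_Y\big(\eta\wedge\varphi\wedge(\delta_f\to\delta_g\wedge t\bumpeq u)\big).$$

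The second always entails the first. The converse holds under $\theta$ when $f$ is total, by monotonicity of $\exists_Y$. In general it is an instance of (IP). ∎

**Remark 1.** (IP) is a form of independence of premise. If the language contained $\bot$, taking $\eta=\bot$ would give $\vdash\neg\neg\alpha$ for every $\alpha$. So it matters that HPV has no falsum.

## 3 Horn Theories

### 3.1 Diagrams and Model Completions

In this section $\mathbb T$ is *Horn*: its axioms are clauses. A *diagram* over $X$ is a set of atoms closed under the clauses derivable over $X$. By the completeness theorem of Palmgren and Vickers (2007), the diagrams are the sets of atoms true of tuples in classical partial structures satisfying $\mathbb T$. A Kripke model of $\mathbb T$ is just a monotone family of diagrams.

Every set $\Gamma$ of atoms generates a least diagram $\langle\Gamma\rangle$. The diagrams over $X$ form a Stone space $S(X)$, whose clopen sets are defined by Boolean combinations of atoms.

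We make a partial structure total by adding a named element "undefined" to each type. Then $\mathbb T$ becomes a universal first-order theory. A *model completion* of $\mathbb T$ is a theory with the same universal consequences and with quantifier elimination. By the standard criterion (Eklof and Sabbagh, 1971; Wheeler, 1976), one exists iff the following conditions hold.

**(Am)** Diagrams over $XY$ and $XZ$ which agree over $X$ are restrictions of a single diagram over $XYZ$.

**(Op)** Each restriction map $S(XY)\to S(X)$ takes clopen sets to clopen sets.

Indeed, if the completion exists, the $S(X)$ are its spaces of types of defined tuples, and both conditions follow. Conversely, (Op) supplies a quantifier-free candidate for each existential formula. By (Am) and compactness, every structure extends to one in which all these candidates are correct.

For a finite set $F$ of atoms over $X$, let $H_X(F)$ be the conjunction of the clauses in $F$ derivable over $X$. A set $V\subseteq F$ satisfies $H_X(F)$ classically iff $\langle V\rangle\cap F=V$.

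**Lemma 2.** *Assume (Am) and (Op), and let $A$ be a finite set of atoms over $XY$. There is a finite set $B$ of atoms over $X$, containing the members of $A$ which are over $X$, with the following property. For every $Z$ and every finite set $C$ of atoms over $XZ$, each propositional Kripke model on $A\cup B\cup C$ of*

$$H_{XY}(A\cup B)\wedge H_{XZ}(B\cup C)$$

*extends, on the same poset, to a model of $\mathbb T$ over $XYZ$.*

*Proof.* For $J\subseteq A$, let $R_J\subseteq S(X)$ be the image of $\{Q\in S(XY):Q\cap A=J\}$. It is clopen by (Op). Choose $B$ large enough to define all the $R_J$.

Let $V_w$ be the set of atoms true at a point $w$, and put $J=V_w\cap A$. The diagram over $XY$ generated by $V_w\cap(A\cup B)$ agrees with $V_w$ on $A\cup B$. So its restriction to $X$ lies in $R_J$. The diagram $P$ over $XZ$ generated by $V_w\cap(B\cup C)$ agrees with $V_w$ on $B\cup C$. Since $B$ defines $R_J$, the restriction of $P$ also lies in $R_J$.

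By (Am), some diagram over $XYZ$ restricts to $P$ and meets $A$ in $J$. It contains $V_w$ and no other atom of $A\cup B\cup C$. The same is therefore true of the least diagram $\langle V_w\rangle$ over $XYZ$. These least diagrams are monotone in $w$. ∎

### 3.2 The Transfer Theorem

**Theorem 1.** *For a Horn theory $\mathbb T$ in a signature without constants, the following are equivalent.*

1. *$\mathbb T$ has exact progression.*
2. *$\mathbb T$ has uniform interpolation.*
3. *$\mathbb T$ has a model completion.*
4. *When $\vee$ and $\bot$ are added with their intuitionistic rules, every $\varphi$ over $XY$ has uniform interpolants $\exists_Y\varphi$ and $\forall_Y\varphi$ over $X$. The latter satisfies $\psi\vdash_{XYZ}\varphi$ iff $\psi\vdash_{XZ}\forall_Y\varphi$, for all $\psi$ over $XZ$.*

*Proof.* Proposition 1 gives $1\Rightarrow2$.

*2 or 4 implies 3.* We read diagrams as one-point Kripke models.

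For (Am), let $Q_1\in S(XY)$ and $Q_2\in S(XZ)$ agree over $X$. Suppose that an atom $a$ over $XZ$ lies in $\langle Q_1\cup Q_2\rangle$. Then $\gamma_1\vdash_{XYZ}\gamma_2\to a$ for finite conjunctions $\gamma_i$ from $Q_i$, and so $\exists_Y\gamma_1\vdash_{XZ}\gamma_2\to a$. Now $\exists_Y\gamma_1$ holds in $Q_1$, hence in $Q_2$, and thus $a\in Q_2$. So $\langle Q_1\cup Q_2\rangle$ restricts to $Q_2$, and symmetrically to $Q_1$.

For (Op), first let $\varphi$ be a conjunction of clauses over $XY$. We claim that $P\in S(X)$ satisfies $\exists_Y\varphi$ iff it is the restriction of a diagram satisfying $\varphi$. One direction is soundness. For the other, close $P$ under the derivable clauses and those of $\varphi$. If an atom $a$ over $X$ is produced, then $\varphi\vdash_{XY}\gamma\to a$ for a conjunction $\gamma$ from $P$. Hence $\exists_Y\varphi\vdash_X\gamma\to a$, and $a\in P$. This proves the claim.

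Now let $O\subseteq S(XY)$ be the basic clopen set on which a conjunction of atoms $\gamma$ holds and atoms $a_1,\dots,a_n$ fail. Its image is compact, so we need only show that it is open. Let $Q\in O$ restrict to $P$.

Suppose that some atom $b$ over $X$ is not in $P$. Consider the diagrams which omit $b$ and satisfy $\exists_Y(\gamma\wedge\bigwedge_i(a_i\to b))$. By the claim, they form a neighbourhood of $P$ inside the image.

Suppose instead that $P$ contains every atom over $X$. By the claim, any $P'$ satisfying $\exists_Y\gamma$ is the restriction of $\langle P'\cup\gamma\rangle$. This diagram is contained in $Q$, so it lies in $O$. Thus $\exists_Y\gamma$ defines the required neighbourhood.

*3 implies 2 and 4.* Let $A$ contain the atoms of $\varphi$, choose $B$ by Lemma 2, and write $H=H_{XY}(A\cup B)$. Define $\exists_Y\varphi$ to be the post-interpolant of $\varphi\wedge H$ for $B$, in whichever language is under consideration. Then $\varphi\vdash_{XY}\exists_Y\varphi$.

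Suppose that $\varphi\vdash_{XYZ}\psi$, with $\psi$ over $XZ$. Let $C$ be the set of atoms of $\psi$, and put $H'=H_{XZ}(B\cup C)$. Lemma 2 gives $\varphi\wedge H\vdash_0H'\to\psi$. The two sides share only atoms of $B$, so $\exists_Y\varphi\vdash_0H'\to\psi$. Hence $\exists_Y\varphi\vdash_{XZ}\psi$.

Dually, let $\forall_Y\varphi$ be the pre-interpolant of $H\to\varphi$ for $B$. It entails $\varphi$ over $XY$. If $\psi\vdash_{XYZ}\varphi$, then Lemma 2 gives $\psi\wedge H'\vdash_0H\to\varphi$, whence $\psi\vdash_{XZ}\forall_Y\varphi$.

*3 implies 1.* It remains to prove (IP). Let $A$ contain the atoms of $\alpha,\eta,\varphi$, and take $B$ and $H$ as above. Put

$$\Phi=\eta\wedge\varphi\wedge H,\qquad\chi=\exists_Y(\eta\wedge\varphi),\qquad\chi'=\exists_Y\big(\eta\wedge(\alpha\to\varphi)\big).$$

Thus $\chi$ is the post-interpolant of $\Phi$, and $\alpha,\chi,\chi'$ have their atoms in $B$. We first show that

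$$\alpha\to\Phi\;\vdash_0\;H_X(B)\to\chi'. \tag{1}$$

Take a propositional model $(V_w)$ on $A\cup B$ of $\alpha\to\Phi$ and $H_X(B)$. Let $U$ be the upset where $\alpha$ holds. For $w\in U$, put $Q_w=\langle V_w\rangle\in S(XY)$. For $w\notin U$, put

$$P_w=\langle V_w\cap B\rangle\in S(X),\qquad R_w=\bigcap_{w\le v\in U}Q_v|Y\in S(Y),\qquad Q_w=\langle P_w\cup R_w\rangle .$$

An empty intersection is the set of all atoms. By (Am) over the empty context, $Q_w$ restricts to $P_w$ and to $R_w$.

The family $(Q_w)$ is monotone, so it is a model of $\mathbb T$. It agrees with $V$ on $B$ everywhere, and on $A\cup B$ throughout $U$. Hence it satisfies $\alpha\to\varphi$. It satisfies $\eta$ on $U$, and therefore everywhere, by Lemma 1 applied over $Y$. So it satisfies $\chi'$, and so does $V$. This proves (1).

Now use the substitution of Prucnal (1972). Let $\sigma$ send each $b\in B$ to $\alpha\to b$ and fix the other atoms. Under $\alpha$, every formula is equivalent to its image, so $\sigma\Phi\vdash_0\alpha\to\Phi$. By induction, $\sigma\xi$ is equivalent to $\alpha\to\xi$ whenever $\xi$ has its atoms in $B$.

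Rename the atoms $b\in B$ to fresh letters $\tilde b$ in $\Phi$ and $\chi$. By (1),

$$\tilde\Phi\;\vdash_0\;\bigwedge_{b\in B}(\tilde b\leftrightarrow\sigma b)\to(H_X(B)\to\chi').$$

The post-interpolant $\tilde\chi$ has the same consequence. Substituting $\sigma b$ for $\tilde b$ gives $\alpha\to\chi\vdash_0H_X(B)\to\chi'$, and (IP) follows. ∎

**Example 1.** Take one type, with total actions subject to the multiplication table of a monoid $M$. This theory has amalgamation. It has a model companion iff $M$ is right coherent, that is, iff finitely generated subacts of finitely presented right $M$-acts are finitely presented (Wheeler, 1976; Gould, 1987). So it has exact progression iff $M$ is right coherent.

### 3.3 The Free Category

**Theorem 2.** *Let $\mathbb T$ be the empty theory in a signature without constants. Then $\mathbb T$ has exact progression. Among the total maps of $\mathfrak C_{\mathbb T}$, every monomorphism is isomorphic to the inclusion of a domain, and the total maps form a regular category.*

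*Proof.* For (Am), glue two structures along the substructure generated by $X$, leaving the actions undefined on mixed tuples.

For (Op) we adapt the usual argument for covers. Let a clopen set $O\subseteq S(XY)$ be defined using a set $F$ of $n$ terms, which contains $XY$ and is closed under subterms. Take a structure $M$ realising a diagram in $O$, and let $V$ be the set of values of the terms in $F$. Let $V_0\subseteq V$ consist of the values obtainable from $X$ by applying symbols of $F$ without leaving $V$. Each is named by an $X$-term of depth at most $n$.

Suppose that a tuple in another structure $M'$ satisfies the same atoms over $X$, up to depth $n+1$, in these symbols. Identify $V_0$ with the corresponding elements of $M'$, and adjoin $V\setminus V_0$ as new elements. On tuples from $V$ involving a new element, let the symbols of $F$ act as in $M$ whenever the value lies in $V$. Leave all other new applications undefined. By induction, every term of $F$ is evaluated as in $M$. So membership in the image of $O$ depends on finitely many atoms. Theorem 1 now gives exact progression.

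Any total map is isomorphic, by way of its graph, to a projection $\{XY\mid\varphi\}\to\{X\mid\theta\}$. If it is monic, then

$$\varphi(x,y)\wedge\varphi(x,y')\vdash y\bumpeq y'.$$

Let $P$ be the diagram of atoms entailed by $\varphi$. Take a structure generated by a tuple $(x,y)$ with diagram $P$, and glue two copies of it along the substructure generated by $x$. Let $Q$ be the resulting diagram of $(x,y,y')$.

Now take a Kripke model of $\varphi$ in which the atoms true everywhere are exactly those of $P$. Let $y'$ duplicate $y$, and add a root with diagram $Q$. This family is monotone, because folding the two copies together is a homomorphism. By Lemma 1, both $\varphi(x,y)$ and $\varphi(x,y')$ hold at the root. So $y=y'$ in the glued structure, which means that $y$ is generated by $x$. Hence $\varphi\vdash y\bumpeq s(x)$ for some terms $s$, and the projection is an isomorphism onto the domain $s{\downarrow}\wedge\varphi(x,s)$.

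Thus subobjects are domains. The total maps have finite limits, and pullback of subobjects has left adjoints satisfying Beck–Chevalley. This characterises regular categories (Jacobs, 1999, §4.4). ∎

**Remark 2.** If there is at least one type, this category is not a logos. Let $p,q,r$ be the atoms $x_1\bumpeq x_2$, $x_3\bumpeq x_4$ and $y_1\bumpeq y_2$. Both $p$ and $q$ entail

$$\varphi=\big((p\to r)\wedge(q\to r)\big)\to r .$$

Consider a root with no nontrivial equations, below one point where just $p,r$ hold and another where just $q,r$ hold. An HPV formula $\forall_Y\varphi$ would hold at both upper points, and so at the root by Lemma 1. But $\varphi$ fails there.

## 4 Theories of Equality

### 4.1 Essential Points

From now until the end of this section there is one type and there are no actions, but the axioms are arbitrary HPV formulae. Each context has finitely many formulae up to propositional equivalence. Consequently finite models suffice, and all models will be finite. Also, uniform interpolation is equivalent to Craig interpolation for individual variables, since we may conjoin all the consequences over $X$ of a formula.

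A model $M$ over $X$ is a poset with a monotone family of equivalence relations $E_w$ on $X$. We may *reindex* it along any function $Y\to X$, thereby dropping or duplicating variables. This preserves the models of any theory. We write $M|Y$ for restriction to a subset $Y$.

Let $\mathrm{Th}(M)$ be the conjunction of the formulae valid in $M$. Write $M\sim N$ if the same formulae are valid in $M$ and $N$. For points, write $v\equiv w$ if they satisfy the same formulae, and $v\equiv_Yw$ if they do so over $Y$. A *root* is a least point, and $M_{\ge w}$ is the *cone* of $w$.

**Definition 2.** Put $E_w^+=\bigcap_{v>w}E_v$; this is the total relation if $w$ is maximal. The point $w$ *splits* an $E_w^+$-class if that class contains more than one $E_w$-class, and these are its *pieces*. A point is *essential* if it splits some class. It is *$Y$-essential* if it is essential in $M|Y$.

A maximal point at which an atom fails is essential. So, by Lemma 1, inessential points can be deleted. The next lemma is a form of Köhler's (1981) finite duality; see also Carai and Ghilardi (2019).

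**Lemma 3.** *Let $v$ be an essential point of $N$.*

1. *If $\mathrm{Th}(M)$ is valid in $N$, then $v\equiv w$ for some essential point $w$ of $M$.*
2. *For an essential point $w$ of $M$, we have $v\equiv w$ iff $E_v=E_w$ and $N_{>v}\sim M_{>w}$.*

*Proof.* Let $\tau=\mathrm{Th}(N_{\ge v})$, and let $a$ be an atom which fails at $v$ and holds strictly above it. If $\xi$ fails at $v$, then $\xi\to a$ holds at $v$. Consequently:

$(*)$ any point which is maximal among those satisfying $\tau$ but not $a$ is essential and satisfies the same formulae as $v$.

For 1, the formula $\tau\to a$ is not valid in $N$, hence not in $M$, and $(*)$ applies.

For 2, suppose that $v\equiv w$, and let $a'$ fail at $w$ and hold strictly above it. Then $a'\to a$ holds at $v$ and hence at $w$, so $a$ holds strictly above $w$. At either point, $a\to\xi$ now says that $\xi$ holds everywhere strictly above. The converse is an induction on formulae. ∎

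It follows that the theories of the essential points of $M$, ordered by inclusion, form an equivalent model. We call it the *reduced form* of $M$. It depends only on $M$ up to $\sim$, and passing to it preserves $E_w$ and $E_w^+$ at essential points.

### 4.2 The Seven Series

**Definition 3.** Let $2\le k\le\infty$. A model is

- *$k$-bounded* if no point splits a class into more than $k$ pieces;
- *flat* if no essential point lies strictly above another;
- *linear* if the cones of its reduced form are chains;
- *simple* if no point splits two classes;
- *nested* if it is simple and, for essential $w<v$, the class split by $w$ is contained in the class split by $v$.

For each $k$, the seven *listed classes* consist of the $k$-bounded models which are, respectively,

(i) flat; (ii) linear and nested; (iii) linear and simple; (iv) linear; (v) nested; (vi) simple; (vii) arbitrary.

Each listed class is closed under $\sim$, reindexing, upsets and disjoint unions. A model belongs to it as soon as the cones of its essential points do. By Lemma 3, it is therefore exactly the class of models of its theory.

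For $k=\infty$, class (i) gives classical equality, (iv) gives equality in Gödel–Dummett logic, and (vii) gives the empty theory.

**Theorem 3.** *For an HPV theory $\mathbb T$ with one type and no actions, the following are equivalent.*

1. *$\mathbb T$ has exact progression.*
2. *$\mathbb T$ has uniform interpolation.*
3. *Either $\mathbb T$ proves $x\bumpeq y$, or it is the theory of a listed class.*

*The theories in 3 are pairwise distinct.*

We will use the following small models.

- $\Delta_j$ has one point, carrying equality on $j$ variables.
- $\Lambda$ has a root carrying equality on $\{o,y,y'\}$, and one further point, with classes $\{o\},\{y,y'\}$.
- $\Pi$ has a root carrying equality on $\{o,o',y,y'\}$, and one further point, with classes $\{o,o'\},\{y,y'\}$.
- $\mathsf V$ has two incomparable points over $\{o,y_1,y_2\}$. At the $i$th, the classes are $\{y_i\}$ and its complement.

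Given a model $N$ and one of its variables $o$, we form $o\triangleleft N$ as follows. Duplicate $o$ by a new variable $o'$, and add a root whose only split separates $o'$ from the rest of its class.

The models $\Delta_j$, $\Lambda$, $o\triangleleft\Lambda$, $\Pi$ and $o\triangleleft\mathsf V$ distinguish the listed classes from one another. Proposition 1 gives $1\Rightarrow2$. The next two subsections prove $3\Rightarrow1$ and $2\Rightarrow3$.

### 4.3 Sufficiency

If $\mathbb T$ proves $x\bumpeq y$, it proves every formula and there is nothing to show. So let $\mathbb T$ be the theory of a listed class $\mathcal K$.

**Proposition 2.** *$\mathbb T$ has uniform interpolation.*

*Proof.* Given $\varphi$ over $XY$, choose a reduced $B\in\mathcal K$ whose valid formulae are exactly the consequences of $\varphi$. Put $\exists_Y\varphi=\mathrm{Th}(B|X)$.

Suppose that this does not entail a formula $\psi$ over $XZ$. Then some reduced $C\in\mathcal K$ with a root satisfies $\exists_Y\varphi$ and refutes $\psi$. We construct $D\in\mathcal K$ over $XYZ$ which satisfies $\varphi$ and has $D|XZ\sim C$.

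*Step 1: a common poset.* We find a poset $W$ with a root, carrying models $B'$ over $XY$ and $C'$ over $XZ$ which agree over $X$. We require that $\mathrm{Th}(B)$ be valid in $B'$, that $C'\sim C$, and that the root be essential in $C'$. In particular, $B'$ and $C'$ will belong to $\mathcal K$.

In cases (v)–(vii), take $\tau$ and $a$ for the root of $C$ as in Lemma 3. If $\mathrm{Th}(B)\vdash_0\tau\to a$, a propositional interpolant would be a formula over $X$ valid in $B$. It would then be valid in $C$, which is impossible. So there is a finite propositional model of $\mathrm{Th}(B)$ which refutes $\tau\to a$. Take the cone of a point as in $(*)$.

In cases (i)–(iv), $C$ is a chain, and we make $W$ a chain. If $C$ has no $X$-essential point, take $C'=C$ and give $B'$ the total relation everywhere. Otherwise let $c$ be the lowest $X$-essential point of $C$. By Lemma 3 there is an $X$-essential $b\in B$ with $b\equiv_Xc$. The $X$-essential points of the chains $B_{\ge b}$ and $C$ carry the same sequence of relations on $X$. Interleave the two chains, identifying these points. At a point missing from one chain, use that chain's relation at its next point above, or the total relation if there is none.

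*Step 2: two adjustments.* We arrange that:

(a) every essential point of $B'$ lies at or above an $X$-essential point;

(b) a point essential in both $B'$ and $C'$ is $X$-essential.

For (a), let $U$ be the upset generated by the $X$-essential points. In $B'$, replace $E_w$ by $\bigcap\{E_v:w\le v\in U\}$. This changes nothing over $X$, and it preserves $\mathrm{Th}(B)$ by Lemma 1.

For (b), replace each offending point $w$ by a chain $w_0<w_1$. In $B'$, give both points the relation $E_w$. In $C'$, give them $E_w$ and $E_w^+$ respectively. The two models still agree over $X$, and each has gained only an inessential point.

*Step 3: the mixed equations.* We define the relations of $D$ on $W$ from the top down. At $w$, the relation $E_w^+$ on $XYZ$ is already known, and it restricts to those of $B'$ and $C'$. Let $S$ be one of its classes. The models $B'$ and $C'$ partition $S\cap XY$ and $S\cap XZ$ into, say, $i$ and $j$ pieces, compatibly on $S\cap X$. Join the pieces which meet, and pair off the remaining pieces from the two sides as far as possible. This partitions $S$ into $\max(i,j)$ pieces and extends both given partitions.

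The result is $k$-bounded, and it splits a class only where $B'$ or $C'$ does. We check the other conditions, whenever $\mathcal K$ imposes them.

*Linearity* holds because $W$ is a chain.

For *flatness*, (a) shows that every essential point of $B'$ is $X$-essential. So every essential point of $D$ is essential in $C'$.

For *simplicity*, suppose that both sides split a class at $w$. By (b), both classes contain a class split over $X$. They therefore lie in the same class of $D$.

For *nesting*, fix a variable $o$ in the class split by the root of $C'$. It suffices to show that every essential point $w$ splits the class of $o$. This is clear if $w$ is essential in $C'$. Otherwise, by (a), choose an $X$-essential $v\le w$, and a variable $x\in X$ in the class split by $v$. Since $C'$ is nested, $x\mathrel{E_v^+}o$, and so $x\mathrel{E_w^+}o$. Since $B'$ is nested, $w$ splits the class of $x$. ∎

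**Proposition 3.** *$\mathbb T$ satisfies (IP).*

*Proof.* Choose $B$ as above for $\eta\wedge\varphi$. Let $C\in\mathcal K$ be a reduced model over $X$, with a root, which satisfies $\alpha\to\exists_Y(\eta\wedge\varphi)$. We show that it satisfies the conclusion of (IP).

Unravel $C$ into a tree. The points satisfying $\alpha$ form disjoint cones. For each such cone, with root $c$, Lemma 3 gives an $X$-essential $b\in B$ with $b\equiv_Xc$. Replace the cone by a copy of $B_{\ge b}$. The retained points keep their theories over $X$.

Extend the relations at the retained points to $XY$, from the top down. In each $E_w^+$-class $S$, keep the given partition of $S\cap X$, and put all of $S\cap Y$ into one of its pieces. If $S\cap X$ is empty, leave $S$ unsplit.

The resulting model $D$ satisfies $\alpha\to\varphi$. No retained point is $Y$-essential, so $D$ satisfies $\eta$ by Lemma 1.

The construction preserves boundedness, flatness, linearity and simplicity. If $\mathcal K$ is nested, fix $o\in X$ in the class split by the root. Every $X$-essential point splits the class of $o$. Every other essential point lies above one of the points $b$, and so does likewise.

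Thus $D\in\mathcal K$, and $D$ satisfies $\exists_Y(\eta\wedge(\alpha\to\varphi))$. Since $D|X\sim C$, so does $C$. ∎

With Proposition 1, this proves $3\Rightarrow1$.

### 4.4 Necessity

Now suppose that $\mathbb T$ has uniform interpolation and does not prove $x\bumpeq y$.

**Lemma 4.** *Let $B$ and $C$ be models of $\mathbb T$ over $XY$ and $XZ$. Suppose that $\mathrm{Th}(B|X)$ is valid in $C$, and that $C$ has an essential root $c$. Then there is a model of $\mathbb T$ over $XYZ$ which satisfies $\mathrm{Th}(B)$ and has an $XZ$-essential root $d\equiv_{XZ}c$.*

*If moreover $B$ has a root $b$, and $b,c$ are $X$-essential with $b\equiv_Xc$, then $d$ is $X$-essential and $d\equiv_{XY}b$.*

*Proof.* Take $\tau$ and $a$ for $c$ as in Lemma 3. The formula $\exists_Y\mathrm{Th}(B)$ is valid in $C$, so $\mathrm{Th}(B)\nvdash_{XYZ}\tau\to a$. In a countermodel satisfying $\mathrm{Th}(B)$, take the cone of a point $d$ as in $(*)$.

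Under the further hypotheses, $d$ is $X$-essential by Lemma 3(2). So $d\equiv_{XY}b'$ for some point $b'$ of $B$. This point carries the same relation on $X$ as $b$. Since $b$ is $X$-essential, $b'=b$. ∎

Call $N$ *rootable at $o$* if $o\triangleleft N$ is a model of $\mathbb T$. This property is invariant under $\sim$, and is preserved by any reindexing which retains $o$. We also have:

(R) If $M$ is a model of $\mathbb T$ and $w$ splits the class of $o$, then $M_{>w}$ is rootable at $o$.

To see this, choose representatives of the $E_w^+$-classes, with $o$ among them. Reindex $M_{\ge w}$ by sending each variable to its representative, and $o'$ to a variable in another piece of the class of $o$.

**Lemma 5.** *Let $N$ be a reduced model over $X$, rootable at $o$, with minimal points $u_1,\dots,u_n$. For each $i$, let $B_i$ be a model of $\mathbb T$ over $XY$ with an $X$-essential root $b_i\equiv_Xu_i$. Then $B=B_1\sqcup\dots\sqcup B_n$ is rootable at $o$.*

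*Proof.* Apply Lemma 4 to $B$ and $o\triangleleft N$. Let $D$ be the part of the resulting model strictly above its root, restricted to $XY$. By Lemma 3(2) and (R), $D$ is rootable at $o$ and $D|X\sim N$. Also $\mathrm{Th}(B)$ is valid in $D$.

Fix $i$. By Lemma 3(1), there is an $X$-essential $e\in D$ with $e\equiv_Xu_i$, and there is a point $b$ of some $B_j$ with $b\equiv_{XY}e$. The theory of $u_j$ is then contained in that of $u_i$, so $j=i$ by minimality. Since $b$ and $b_i$ carry the same relation on $X$, we have $b=b_i$. Thus every formula valid in $D$ holds at every $b_i$, and $D\sim B$. ∎

In particular, we may introduce new variables which duplicate different old variables on the cones of different minimal points.

**Lemma 6.** *Suppose that $\mathbb T$ has a model which is not flat. Let $M$ be a model of $\mathbb T$ with an essential root.*

1. *$M$ is rootable at every variable in a class split by its root.*
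2. *If $\mathbb T$ has a model which is not nested, then $M$ is rootable at every variable.*
3. *If $\mathbb T$ has a model which is not linear, then the disjoint union of two models over the same context, each rootable at $o$, is rootable at $o$.*

*Proof.* 1. By (R), some model with an essential point is rootable. Restricting to two suitable variables shows that $\Delta_2$ is rootable. If $o,y$ lie in different pieces of a class split by the root of $M$, apply Lemma 5 to $M$, with $N=\Delta_2$ over $\{o,y\}$.

2. We first show that $\Lambda$ is rootable at $o$. Suppose that some point in a model of $\mathbb T$ splits two classes. Restricting its cone shows that $\Pi$ is a model of $\mathbb T$. By 1, $\Pi$ is rootable at $o$, and so is its restriction $\Lambda$.

Otherwise there are essential points $w<v$ such that $w$ splits the class of a variable $o$ and $v$ does not. Choose $y,y'$ in different pieces of the class split by $v$. Restrict the part strictly above $w$ to $\{o,y,y'\}$, and reduce it. The result is rootable at $o$. In it, $v$ has cone $\Lambda$, and is minimal because it carries equality. Introduce two variables which duplicate $y,y'$ on this cone, and which duplicate $o$ on the cones of the other minimal points. Apply Lemma 5, and restrict to $o$ and the new variables. Again $\Lambda$ is rootable at $o$.

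Now let $o$ be a variable of $M$ not covered by 1. Choose $y,y'$ in different pieces of a class split by the root. Over $\{o,y,y'\}$, the root is essential and equivalent to the root of $\Lambda$, so Lemma 5 applies.

3. In a reduced model of $\mathbb T$ which is not linear, take a maximal point whose cone is not a chain. The part strictly above it has distinct minimal points $u_1,u_2$. By (R), this part is rootable at any variable $o$ in a class split by the chosen point.

Choose $a_i,b_i$ in different pieces of a class split by $u_i$. If all models of $\mathbb T$ are nested, take $b_i=o$. Introduce variables $y_0,y_1,y_2$ as follows. On the cone of $u_i$, for $i=1,2$, let $y_i$ duplicate $a_i$, and let the other two duplicate $b_i$. On the cones of any other minimal points, let all three duplicate $o$.

By Lemma 5, the disjoint union $B$ of these cones is rootable at $o$. Its restriction to $\{y_0,y_1,y_2\}$ is equivalent to $\mathsf V$, with $y_0$ in the role of $o$. In the nested case, $y_0$ duplicates $o$. In the other case, $o\triangleleft B$ is rootable at $y_0$ by 2, and its restriction to the new variables is still equivalent to $\mathsf V$. Either way, $\mathsf V$ is rootable at its variable $o$.

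Finally, let $N_1,N_2$ be rootable at $o$. Let $B_i$ be $o\triangleleft N_i$, with its new variable named $y_i$ and with $y_{3-i}$ duplicating $o$. Lemma 5, with $N=\mathsf V$, shows that $B_1\sqcup B_2$ is rootable at $o$. Dropping $y_1,y_2$ leaves a model equivalent to $N_1\sqcup N_2$. ∎

*Proof of $2\Rightarrow3$ in Theorem 3.* Let $k$ be least such that all models of $\mathbb T$ are $k$-bounded. Let $\mathcal K$ be the listed class obtained by also imposing each of the other conditions of Definition 3 which all these models satisfy. Restricting cones shows that $\Delta_j$ is a model of $\mathbb T$ for every finite $j\le k$. If $\mathcal K$ has a member which is not simple, then $\Pi$ is a model of $\mathbb T$ too.

We show by induction on size that every reduced $M\in\mathcal K$ with a root $r$ is a model of $\mathbb T$. This suffices, since every model is equivalent to the disjoint union of the cones of its reduced form. Duplicates can be restored by reindexing, so assume that $E_r$ is equality.

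If $r$ is the only point, then $M=\Delta_j$ with $j\le k$. Otherwise $\mathbb T$ has a model which is not flat. Choose distinct variables $o,o'$ in a class split by $r$.

The cones of the minimal points of $M_{>r}$ are models of $\mathbb T$ by induction. They are rootable at $o$: use Lemma 6(1) if $\mathcal K$ is nested, and Lemma 6(2) if not. If there is more than one such cone, Lemma 6(3) applies. So $M_{>r}$ is rootable at $o$.

Let $X_0$ be a set of representatives for $E_r^+$ containing $o$. We have shown that $M|(X_0\cup\{o'\})$ is a model of $\mathbb T$. We restore the other variables by repeated use of the second part of Lemma 4.

First, for each further class split by $r$, with representative $y$, choose another member $y'$. Amalgamate with $M|\{o,o',y,y'\}\sim\Pi$ over $\{o,o',y\}$. This step occurs only if $M$ is not simple.

Next, for each split class $S$, amalgamate with $M|S\sim\Delta_{|S|}$ over the two members of $S$ already present.

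In each amalgam, the new variables duplicate the appropriate representative strictly above the root, and all variables are distinct at the root. By Lemma 3(2), the amalgam is equivalent to the corresponding restriction of $M$. After the last step, we conclude that $M$ is a model of $\mathbb T$. ∎

## 5 A Davidsonian Example

White ends with Davidson's example of conditional identities between actions. Here is a variant. Take types $s$ and $t$, and three actions $\mathsf{pt},\mathsf{sh},\mathsf{kill}:s\to t$, for pulling the trigger, shooting and killing. The only axiom says that, where pulling the trigger amounts to shooting, it amounts to killing:

$$\mathsf{pt}(z)\bumpeq\mathsf{sh}(z)\;\to\;\mathsf{pt}(z)\bumpeq\mathsf{kill}(z).$$

Each context has finitely many atoms, so (Op) is automatic. The axiom has one variable and the actions are unary, so gluing structures gives (Am). By Theorem 1, the theory has exact progression.

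The progression of $\top$ along $\langle\mathsf{pt},\mathsf{sh},\mathsf{kill}\rangle$ is

$$x_1\bumpeq x_2\;\to\;x_1\bumpeq x_3 .$$

The axiom shows that this holds of the three outcomes. Conversely, any Kripke model of this formula extends by one element $z$ with those outcomes. The formula is not provable, and it entails no nontrivial equation. It is therefore not equivalent to a conjunction of equations: implication is needed to express it.

### 5.1 Evaluation

White introduced comma objects for the sake of cut elimination. Theorem 1 shows that, for a Horn theory with a model completion, they also suffice to express the progression of every success condition.

Beyond Horn theories, the classical structures no longer decide the matter. Consider the theory of those models of equality whose reduced forms contain no chain of three points. It has the same classical structures as the empty theory, but it is absent from the list in Theorem 3. We have not classified the theories which combine actions with nested implications in their axioms.
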